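# The Worst-Case Error of Zero-Shot Learning with Random Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error that zero-shot learning can guarantee from a typical class-attribute matrix when the dependence between attributes is unknown. The matrix has $k$ classes, $n$ attributes, and independent entries with law $\mu$. For every $\mu$, we give a variational formula for the limit of the optimal worst-case error when $n$ is proportional to $\log k$. With more attributes the error can stall at a positive value, and we characterize the laws for which it does. For laws with polynomial tails, we determine the length of this plateau up to constant factors. For uniform entries, the error tends to exactly $1/2$ throughout the range $\log k\ll n\ll k^2$, and it is asymptotic to $\sqrt{\pi}\,k/(4\sqrt n)$ beyond it. Guaranteeing 49% accuracy thus takes $\Theta(\log k)$ random attributes, while guaranteeing 51% takes $\Theta(k^2)$.

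## 1 Introduction

In zero-shot learning (ZSL) with attributes, new classes are specified by a class-attribute matrix $A$, which records how often each class exhibits each attribute. The matrix does not say how attributes occur together. Mazzetto et al. (2022) identified the smallest error $Q(A)$ that can be guaranteed under this uncertainty. They gave a closed form for two classes and a linear program of exponential size in general, and they plotted $Q(A)$ as up to 15 attributes are added.

We ask what this curve looks like for large tasks: *if the class-attribute matrix is drawn at random, how many attributes are needed to guarantee a given error?*

If attributes were independent given the class, the answer would be classical. The rows of $A$ would form a random code for a memoryless channel, and $O(\log k)$ attributes would make the error vanish. The two-class formula suggests the same answer in the worst case: for uniform entries and $n\gg\log k$, every pair of classes can be separated with vanishing worst-case error. We show that the $k$-class error nevertheless stays at $1/2$ until $n$ reaches order $k^2$, and we determine which entry laws behave in this way.

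**Contributions.**

1. We give a formula for the limiting worst-case error, for an arbitrary entry law (Section 4.1).
2. We characterize when the error has a positive plateau, and estimate its height within a universal factor (Section 4.2).
3. For polynomial tails, we find where the plateau ends. The number of attributes needed jumps from $\Theta(\log k)$ to $\Theta(k^\kappa)$, with an explicit exponent $\kappa>1$ (Section 4.3).
4. We compute the plateau exactly for uniform entries and for noisy binary entries. In the uniform case, we give an explicit classifier that attains it (Section 5).

## 2 Background and Related Work

The closest work is Mazzetto et al. (2022), whose model we use. Related minimax problems with moment constraints are studied by Frigyik and Gupta (2012), Farnia and Tse (2016), and Mazuelas et al. (2020). De Oliveira et al. (2021) characterize robust decisions from sources with unknown correlation. These works treat a given instance. To our knowledge, the value on random instances has not been determined before. Describing an adversary by the groups of classes it confuses is familiar from multiclass adversarial robustness (García Trillos et al., 2023; Dai et al., 2023).

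Several of our tools come from coding theory. An adversary that makes the output symmetric in several codewords appears in the study of arbitrarily varying channels (Csiszár and Narayan, 1988; Hughes, 1997). Expected displacements of random walks determine the zero-rate thresholds of list decoding (Blinovsky, 1986; Zhang et al., 2019), and they reappear in Section 5. Our construction at positive rate combines truncated likelihood ratios, as in soft covering (Cuff, 2013), with a second-moment argument of the kind used for symmetric properties of random codes (Guruswami et al., 2021).

Those results mainly concern whether reliable decoding is possible with a given list size. Here we need the value of the error, groups of all sizes compete, and the adversary must match all $kn$ marginals exactly. The last requirement is what ends the plateau at a polynomial scale.

## 3 Preliminaries

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $f\ll g$ means $f/g\to0$. For $x\in[0,1]$, write $x^{(1)}=x$ and $x^{(0)}=1-x$. All proofs are in the appendix.

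For $A\in[0,1]^{k\times n}$, let $\mathcal P(A)$ be the set of probability mass functions $p$ on $\{0,1\}^n\times[k]$ under which the class is uniform and attribute $i$ equals $1$ with probability $A_{j,i}$ given class $j$. The worst-case error is
$$Q(A)=\max_{p\in\mathcal P(A)}\Big(1-\sum_{v\in\{0,1\}^n}\max_{j\in[k]}p(v,j)\Big).$$
It equals the minimum, over randomized classifiers, of the maximum error over $\mathcal P(A)$ (Mazzetto et al., 2022, Theorem 4.3). For a task with only two classes $j,j'$, it equals $d_{j,j'}/2$ (their Theorem 4.2), where
$$d_{j,j'}=1-\max_{i\in[n]}|A_{j,i}-A_{j',i}|.$$

We draw the entries of $A$ independently from a fixed law $\mu$ on $[0,1]$, and set $Q_{k,n}=\mathbb E\,Q(A)$. The classifier and the adversary both know $A$. By the next lemma, every limit of $Q_{k,n}$ as $k\to\infty$ is also a limit of $Q(A)$ in probability.

**Lemma 3.1.** *Adding a column to $A$ cannot increase $Q(A)$. Moreover, $\mathbb P(|Q(A)-Q_{k,n}|>t)\le2e^{-2kt^2}$ for all $t>0$.*

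Let $F(t)=\mu([0,t])$ and $G(t)=\mu([1-t,1])$. We say that $\mu$ has *tails* $(a,b)$, where $a,b>0$, if $F(t)=\Theta(t^a)$ and $G(t)=\Theta(t^b)$ on $(0,1]$. The law $\mathrm{Beta}(a,b)$ is an example.

Finally, let $I_\mu$ be the mutual information between $X\sim\mu$ and $V\sim\mathrm{Bernoulli}(X)$. With conditionally independent attributes, Shannon's random coding theorem gives vanishing error whenever $(\log k)/n\to R<I_\mu$.

## 4 Worst-Case Error of Random Class-Attribute Matrices

We begin with the mechanism that keeps the error large.

**Example.** Let each column of $A$ be a permutation of the numbers $(r+\frac12)/k$ for $0\le r<k$. An item of class $j$ picks a partner $j'$ uniformly from $[k]$. It exhibits attribute $i$ if $A_{j,i}+A_{j',i}>1$, with ties broken by a fair coin. This happens with probability exactly $A_{j,i}$. The law of the attribute vector depends only on the unordered pair $\{j,j'\}$, so $Q(A)\ge\frac12(1-\frac1k)$, however many columns there are.

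In general, the adversary can mix groups of different sizes. When $n$ is small, it can also select groups whose rows are unusually similar.

### 4.1 Computing the Limit

A *scheme of rate $R$* consists of an integer $m\ge2$, weights $\theta_2,\dots,\theta_m\ge0$, and, for each $2\le s\le m$, a law $P_s$ of $(X_1,\dots,X_s,V)\in[0,1]^s\times\{0,1\}$. Each $P_s$ is invariant under permutations of the $X_l$. Writing $P_s^X$ for the law of $(X_1,\dots,X_s)$, we require:

- **(a)** $X_1\sim\mu$ under $P_s$, and $D(P_s^X\|\mu^{\otimes s})\le(s-1)R$.
- **(b)** For $z\in\{0,1\}$ and $\mu$-almost every $x$,
$$\lambda_z(x):=\sum_s\theta_s\,P_s(V=z\mid X_1=x)\le x^{(z)}.$$

Here $\theta_s$ is the probability of hiding the true class in a group of size $s$, and $P_s$ describes a typical attribute within that group. Condition (a) ensures that such groups exist, and (b) enforces the marginals. Summing (b) over $z$ gives $\sum_s\theta_s\le1$.

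The *value* of the scheme is $\sum_s\theta_s(1-1/s)$. Let $q_\mu(R)$ be the supremum of the values of schemes of rate $R$.

**Theorem 4.1.** *Let $\mu$ be any law on $[0,1]$. Let $k\to\infty$ with $(\log k)/n\to R\in[0,\infty)$. Then $\limsup Q_{k,n}\le q_\mu(R)$. Moreover,*
$$Q_{k,n}\to q_\mu(R)$$
*if either $R>0$ and $q_\mu$ is left-continuous at $R$, or $R=0$ and $n\ll k$.*

Since $q_\mu$ is nondecreasing, the continuity condition excludes at most countably many rates.

### 4.2 The Plateau

We call $q_\mu(0)$ the *plateau*. Its size is controlled by the two tails of $\mu$. Define
$$\Delta_\mu=\inf_{u,t\in[0,1]}\max\Big\{\frac{u}{G(t)},\frac{t}{F(u)}\Big\}\in[0,1],$$
where a fraction with denominator zero is $+\infty$.

**Theorem 4.2.** *For every law $\mu$:*

1. *$\Delta_\mu/4\le q_\mu(0)\le2\Delta_\mu$.*
2. *If $\Delta_\mu>0$, then $q_\mu$ is left-continuous at every $R>0$.*
3. *$q_\mu(R)<1$ for $R<I_\mu$, and $q_\mu(R)=1$ for $R>I_\mu$.*

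Thus a nonvanishing accuracy can be guaranteed starting at the same threshold as under independence. When $\Delta_\mu>0$, however, no constant multiple of $\log k$ attributes brings the accuracy arbitrarily close to one.

### 4.3 The End of the Plateau

**Theorem 4.3.** *Let $\mu$ have tails $(a,b)$. If $ab<1$, then $q_\mu(0)=0$. If $ab\ge1$, then $q_\mu(0)>0$ and, as $k\to\infty$,*
$$Q_{k,n}\to\begin{cases}q_\mu(0)&\text{if }\log k\ll n\ll k^\kappa,\\0&\text{if }n\gg k^\kappa,\end{cases}\qquad\kappa=\min\{a+b,\ a+ab,\ b+ab\}.$$

When $a,b\ge1$, the error beyond the plateau is asymptotically the sum of the contributions of all pairs.

**Theorem 4.4.** *Let $\mu$ have tails $(a,b)$ with $a,b\ge1$. Along any sequence with $k\ge2$ and $n\gg k^{a+b}$,*
$$Q_{k,n}=(1+o(1))\,\frac{k-1}{2}\,\mathbb E\,d_{1,2}=\Theta\big(k\,n^{-1/(a+b)}\big).$$

Let $n^*(k,\varepsilon)$ be the least $n$ with $Q_{k,n}\le\varepsilon$. We can now answer our question.

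**Corollary 4.5.** *Let $\mu$ have tails $(a,b)$, and fix $\varepsilon\in(0,1)$. As $k\to\infty$,*
$$n^*(k,\varepsilon)=\begin{cases}\Theta(\log k)&\text{if }\varepsilon>q_\mu(0),\\\Theta(k^\kappa)&\text{if }\varepsilon<q_\mu(0).\end{cases}$$

## 5 Applications

### 5.1 Uniform Entries

Define the scores
$$g_j(v)=\frac3n\sum_{i=1}^n(2A_{j,i}-1)(2v_i-1)-\frac12-6\sqrt{\frac{\log k}{n}}.$$
We use their positive parts as prediction probabilities, a form familiar from minimax classifiers (Mazuelas et al., 2020).

**Theorem 5.1.** *If $\mu$ is uniform, then $q_\mu(0)=1/2$. Moreover, the following holds with probability at least $1-3/k$ over $A$. For all $v$ we have $\sum_j(g_j(v))_+\le1$, and any classifier that outputs each $j$ with probability at least $(g_j(v))_+$ has error at most $\frac12+12\sqrt{(\log k)/n}$ under every $p\in\mathcal P(A)$.*

The uniform law has $a=b=1$, $I_\mu=\log2-\frac12$, and $\mathbb E\,d_{1,2}=\int_0^1(1-t^2)^n\,dt\sim\frac12\sqrt{\pi/n}$. As $k\to\infty$, we obtain:

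| Number of attributes | Worst-case error $Q_{k,n}$ |
|---|---|
| $n\sim(\log k)/R$, with $R>\log2-\frac12$ | tends to $1$ |
| $n\sim(\log k)/R$, with $0<R<\log2-\frac12$ | tends to $q_\mu(R)\in[\frac12,1)$ |
| $\log k\ll n\ll k^2$ | tends to $\frac12$ |
| $n\gg k^2$ | asymptotic to $\sqrt\pi\,k/(4\sqrt n)$ |

This has two consequences for the methods of Mazzetto et al. (2022). First, their efficient lower bound based on matchings (Theorem C.1) is at most $\frac12\max_{j\ne j'}d_{j,j'}$. Since $\mathbb P(d_{1,2}>t)\le e^{-nt^2}$, that bound tends to zero on the entire plateau. Second, by Lemma 3.1, neither greedy selection nor any other selection from a pool of $o(k^2)$ such attributes can guarantee an error bounded away from $1/2$ from below.

The uniform law is the boundary case among the laws $\mathrm{Beta}(a,a)$. For a sufficiently small fixed target error, $\Theta(\log k)$ attributes are needed when $a<1$, and $\Theta(k^{2a})$ when $a\ge1$.

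### 5.2 Noisy Binary Entries

Suppose each class has a random binary description, and each attribute disagrees with it with probability $\eta$.

**Proposition 5.2.** *If $\mu$ is uniform on $\{\eta,1-\eta\}$ with $0\le\eta\le1/4$, then $q_\mu(0)=8\eta/3$.*

The optimal scheme here uses triples of classes, whereas for uniform entries it uses pairs.

## 6 Conclusions, Limitations, and Future Work

Unknown dependence between attributes can raise the number of random attributes needed from logarithmic to polynomial in the number of classes. The change occurs at a sharp error level, and the tails of the entry law determine whether it occurs.

Our analysis assumes balanced classes and independent matrix entries, so it does not model the semantic structure of benchmark datasets. It concerns guarantees, and the error on a particular data distribution may be much smaller. We have not determined the limit when $n$ is a constant multiple of $k^\kappa$, the behavior at jumps of $q_\mu$, or the exact decay beyond the plateau when $\min(a,b)<1$.

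## A Deferred Proofs

Constants $c,C>0$ may depend on $\mu$, on a fixed scheme, and on fixed auxiliary parameters, but never on $k$ or $n$.

We use the inequality of McDiarmid (1989): if a function of $N$ independent variables changes by at most $\xi$ when one variable changes, then each one-sided deviation by $t$ from its mean has probability at most $e^{-2t^2/(N\xi^2)}$. We also use that relative entropy is convex, lower semicontinuous under weak convergence, and superadditive over coordinates when the reference law is a product.

**Proof of Lemma 3.1.** Marginalizing out an attribute preserves the remaining constraints and cannot decrease the Bayes error. This gives the first claim.

If row $j$ changes, we can restore feasibility by changing only $p(\cdot,j)$. Both before and after the change, $\sum_v\max_{j'}p(v,j')$ exceeds $\sum_v\max_{j'\ne j}p(v,j')$ by an amount in $[0,1/k]$. So $Q(A)$ changes by at most $1/k$, and McDiarmid's inequality applies to the rows. ∎

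### A.1 Constructing Adversarial Distributions

The following lemma converts a construction that violates a few marginals into an exactly feasible one.

**Lemma A.1.** *For each $S\subseteq[k]$ with $2\le|S|\le m$, let $\nu_S$ be a nonnegative measure on $\{0,1\}^n$ with total mass $|\nu_S|$. Define the loads $\ell_{j,i,z}=\sum_{S\ni j}\nu_S(\{v:v_i=z\})$. Then*
$$kQ(A)\ge\sum_S(|S|-1)|\nu_S|-m\sum_{j,i,z}\ell_{j,i,z}\,\mathbf 1\big[\ell_{j,i,z}>A_{j,i}^{(z)}\big].\tag{1}$$

*Proof.* Call $(j,i,z)$ *overloaded* if its indicator is one. First suppose that no triple is overloaded. Then $r_j=1-\sum_{S\ni j}|\nu_S|$ satisfies $0\le A_{j,i}-\ell_{j,i,1}\le r_j$ for all $i$. Let $\nu_{\{j\}}$ be a product measure of mass $r_j$ that gives mass $A_{j,i}-\ell_{j,i,1}$ to $\{v_i=1\}$. With these singletons included, $p(v,j)=\frac1k\sum_{S\ni j}\nu_S(v)$ belongs to $\mathcal P(A)$, and
$$k\sum_v\max_jp(v,j)\le\sum_S|\nu_S|=k-\sum_S(|S|-1)|\nu_S|.$$

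In general, for each overloaded $(j,i,z)$ and each $S\ni j$, delete the mass of $\nu_S$ on $\{v_i=z\}$. No overloaded triple remains, and the total mass deleted is at most the sum of the overloaded loads. Now apply the first case. ∎

Given a scheme, let $\phi_s(x_1,\dots,x_s)$ be a symmetric version of $P_s(V=1\mid X_1=x_1,\dots,X_s=x_s)$. Write $A_{S,i}=(A_{j,i})_{j\in S}$. For $\delta\in(0,1)$ and weights $W_S\ge0$, we will use
$$\nu_S=(1-\delta)\,\theta_s\binom{k-1}{s-1}^{-1}W_S\bigotimes_{i=1}^n\mathrm{Bernoulli}\big(\phi_s(A_{S,i})\big),\qquad s=|S|.\tag{2}$$
Since $\binom ks=\frac ks\binom{k-1}{s-1}$, weights that are identically distributed for each size give
$$\frac1k\,\mathbb E\sum_S(|S|-1)|\nu_S|=(1-\delta)\sum_s\theta_s\Big(1-\frac1s\Big)\mathbb E\,W_{[s]}.\tag{3}$$

**Lemma A.2.** *Fix a scheme of rate $0$ with value $\omega$, and $\delta\in(0,1)$. For all $k\ge m$ and all $n$,*
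$$Q_{k,n}\ge(1-\delta)\omega-Cn\sum_{z\in\{0,1\}}\int\lambda_z(x)\,e^{-ckx^{(z)}}\,d\mu(x).\tag{4}$$

*Proof.* At rate $0$ we have $P_s^X=\mu^{\otimes s}$. Use (2) with $W_S=1$. Fix $(j,i,z)$, condition on $A_{j,i}=x$, and put $y=x^{(z)}$.

The load $\ell=\ell_{j,i,z}$ is the average of the kernel
$$(1-\delta)\sum_s\theta_s\,\phi_s(x,A_{j_2,i},\dots,A_{j_s,i})^{(z)}\in[0,1]$$
over ordered tuples $(j_2,\dots,j_m)$ of distinct classes other than $j$. Its mean is $\bar\ell=(1-\delta)\lambda_z(x)\le(1-\delta)y$.

Following Hoeffding (1963), permute the other classes and cut them into $N=\lfloor\frac{k-1}{m-1}\rfloor\ge\frac k{2m}$ disjoint tuples. This writes $\ell$ as an average, over permutations, of means of $N$ independent copies of the kernel. Apply Jensen's inequality to this average, and again to replace each copy by a Bernoulli variable. We obtain $\mathbb E\Psi(\ell)\le\mathbb E\Psi(B/N)$ for every convex $\Psi$, where $B\sim\mathrm{Bin}(N,\bar\ell)$.

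Let $y'=(1-\delta/2)y$, so that $\ell\,\mathbf 1[\ell>y]\le\frac2\delta(\ell-y')_+$. With $B'\sim\mathrm{Bin}(N-1,\bar\ell)$ and any $\tau>0$,
$$\mathbb E(\ell-y')_+\le\mathbb E\Big[\frac BN\mathbf 1[B>Ny']\Big]=\bar\ell\,\mathbb P(1+B'>Ny')\le\bar\ell\,e^{\tau+N\bar\ell(e^\tau-1)-\tau Ny'}.$$
Choose $\tau$ so small that $(1-\delta)(e^\tau-1)<(1-\delta/2)\tau$. The right side is then at most $C\lambda_z(x)e^{-cky}$. Substituting this and (3) into (1) proves the lemma. ∎

### A.2 Proof of Theorem 4.1

**Upper bound.** We extract a scheme from the worst-case distributions. Fix $m\ge2$.

Given $A$, let $p$ be the lexicographically first maximizer in the definition of $Q(A)$. Draw $(\mathbf V,Y)\sim p$, draw $U$ uniformly from $(0,p(\mathbf V,Y))$, and let $S=\{j:p(\mathbf V,j)>U\}$. Given $A$, the triple $(\mathbf V,Y,U)$ has density $\mathbf 1[0<u<p(v,j)]$. Therefore $Y$ is uniform on $S$ given $(A,\mathbf V,U)$, and
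$$\mathbb E\big[1/|S|\;\big|\;A\big]=\sum_v\max_jp(v,j)=1-Q(A).$$

Let $N=\min(|S|,m)$ and $\theta_s=\mathbb P(N=s)$. Since $1/N\le1/|S|+1/m$,
$$\sum_{s=2}^m\theta_s(1-1/s)\ge Q_{k,n}-1/m.\tag{5}$$

Put $J_1=Y$, and sample $J_2,\dots,J_N$ without replacement from $S\setminus\{Y\}$. Let $i$ be an independent uniform column. When $\theta_s>0$, let $P_s$ be the law of $(A_{J_1,i},\dots,A_{J_s,i},\mathbf V_i)$ given $N=s$. This law is symmetric because, given $(A,\mathbf V,U)$, the tuple $J$ is uniform among ordered tuples of distinct elements of $S$.

Given $A$, each particular tuple occurs with probability at most $1/k$, since its first entry must equal $Y$. Summing over at most $k^s$ tuples, every measurable set $E$ of $s\times n$ matrices satisfies
$$\mathbb P\big(N=s,\ (A_{J_1},\dots,A_{J_s})\in E\big)\le k^{s-1}\mu^{\otimes sn}(E).$$
Given $N=s$, the selected rows thus have density at most $k^{s-1}/\theta_s$. Also, $Y$ is independent of $A$, so the single row $A_Y$ has conditional density at most $1/\theta_s$ with respect to $\mu^{\otimes n}$. Superadditivity and convexity of relative entropy give
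$$D(P_s^X\|\mu^{\otimes s})\le\frac{(s-1)\log k+\log(1/\theta_s)}n,\qquad D(P_s^{X_1}\|\mu)\le\frac{\log(1/\theta_s)}n.\tag{6}$$
Finally, since $p\in\mathcal P(A)$, every continuous $f\ge0$ satisfies
$$\sum_{s\ge2}\theta_s\,\mathbb E_{P_s}\big[f(X_1)\mathbf 1[V=z]\big]\le\mathbb E\big[f(A_{Y,i})\mathbf 1[\mathbf V_i=z]\big]=\int f(x)\,x^{(z)}\,d\mu(x).\tag{7}$$

Pass to a subsequence that attains $\limsup Q_{k,n}$ and on which all the weights converge. Discard the sizes whose limiting weight is zero. By compactness, we may assume that the remaining $P_s$ converge weakly. Since $n\to\infty$, the limits satisfy (a) by (6) and lower semicontinuity. They satisfy (b) by (7). Thus (5) gives $\limsup Q_{k,n}\le q_\mu(R)+1/m$. Let $m\to\infty$.

**Lower bound for $R=0$.** Since $\lambda_z(x)\le x^{(z)}$ and $ye^{-cky}\le1/(ck)$, the subtracted term in (4) is $O(n/k)$. Let $k\to\infty$, then let $\delta\to0$, and take the supremum over schemes.

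**Lower bound for $R>0$.** Fix a scheme of rate $R'<R$ with value $\omega$. By left-continuity, it suffices to prove $\liminf Q_{k,n}\ge\omega$. Choose $\zeta>0$ with $R'<(1-\zeta)R$.

Let $f_{s,h}$ be the density of $(X_1,\dots,X_h)$ under $P_s$ with respect to $\mu^{\otimes h}$, and let $D_h=\mathbb E_{P_s}\log f_{s,h}$. We have $D_1=0$. By the chain rule, $D_{h+1}-D_h=I(X_{h+1};X_1,\dots,X_h)$, which is nondecreasing in $h$ by symmetry. Hence
$$D_h\le\frac{h-1}{s-1}D_s\le(h-1)R'.\tag{8}$$

For $|T|\le s$, put $L_s(T)=\prod_if_{s,|T|}(A_{T,i})$. For $|S|=s$, use (2) with
$$W_S=L_s(S)\cdot\mathbf 1\big[L_s(T)\le k^{(1-\zeta)(|T|-1)}\text{ for all }T\subseteq S\text{ with }|T|\ge2\big].$$
The expectation $\mathbb EW_S$ is the probability of the indicated event when the columns $A_{S,i}$ are drawn independently from $P_s^X$. It tends to $1$ by (8) and the law of large numbers. So (3) tends to $(1-\delta)\omega$.

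Write $A_T$ for the rows in $T$. For $T\subseteq S$ we have $\mathbb E[L_s(S)\mid A_T]=L_s(T)$, and therefore
$$\mathbb E[W_S\mid A_T]\le k^{(1-\zeta)(|T|-1)}\qquad\text{if }|T|\ge2.\tag{9}$$

It remains to bound the overloads. Fix $(j,i,z)$ and write
$$\ell=\ell_{j,i,z}=(1-\delta)\sum_s\theta_sU_s,\qquad U_s=\binom{k-1}{s-1}^{-1}\sum_{S\ni j,\ |S|=s}W_S\,\phi_s(A_{S,i})^{(z)}.$$
Using $W_S\le L_s(S)$ and $f_{s,1}=1$, we get $\mathbb E[U_s\mid A_j]\le P_s(V=z\mid X_1=A_{j,i})$. Thus $\bar\ell=\mathbb E[\ell\mid A_j]$ is at most $(1-\delta)A_{j,i}^{(z)}$, which implies
$$\ell\,\mathbf 1\big[\ell>A_{j,i}^{(z)}\big]\le|\ell-\bar\ell|/\delta.$$

Given $A_j$, the terms of $U_s$ indexed by $S$ and $S'$ are independent if $S\cap S'=\{j\}$. If $|S\cap S'|=h\ge2$, their expected conditional covariance is at most
$$\mathbb E[W_SW_{S'}]=\mathbb E\big[W_S\,\mathbb E[W_{S'}\mid A_{S\cap S'}]\big]\le k^{(1-\zeta)(h-1)},$$
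by (9). Such pairs form a fraction $O(k^{-(h-1)})$ of all pairs. Hence $\mathbb E(\ell-\bar\ell)^2=O(k^{-\zeta})$.

The expected penalty in (1), divided by $k$, is therefore $O(nk^{-\zeta/2})$. This tends to zero because $n=O(\log k)$. Letting $\delta\to0$ completes the proof. ∎

### A.3 Proof of Theorem 4.2

Write $\Delta=\Delta_\mu$.

**Part 1.** The upper bound is a counting argument of Erdős–Gallai type. Take a scheme of rate $0$. If $X_1\le u$ and $X_2\ge1-t$, then either $V=1$ and $X_1\le u$, or $V=0$ and $X_2\ge1-t$. By independence, symmetry, and (b),
$$F(u)G(t)\sum_s\theta_s\le uF(u)+tG(t).$$
The value is thus at most $u/G(t)+t/F(u)$, and $q_\mu(0)\le2\Delta$.

For the lower bound, assume $\Delta>0$. Define a law $\tilde P_s$ by drawing $X_1,\dots,X_s$ independently from $\mu$ and choosing $V$ as follows. If all entries are at most $1/2$, set $V=0$. If all exceed $1/2$, set $V=1$. Otherwise, put $u=\min_lX_l$ and $t=1-\max_lX_l$, and set $V=1$ exactly when $u\ge\Delta G(t)$. In this last case, $V=0$ implies $t\ge\Delta F(u)$, by the definition of $\Delta$.

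If $X_1=x\le1/2$ and $V=1$, then $G(1-X_l)\le x/\Delta$ for some $l\ne1$. Since $G$ is the distribution function of $1-X_l$, this has probability at most $(s-1)x/\Delta$. If $x>1/2$ and $V=0$, then $F(X_l)\le(1-x)/\Delta$ for some $l\ne1$, which has probability at most $(s-1)(1-x)/\Delta$. In the remaining cases $x^{(z)}\ge1/2$. Therefore
$$\tilde P_s(V=z\mid X_1=x)\le2(s-1)x^{(z)}/\Delta.\tag{10}$$
Using only $\tilde P_2$, with $\theta_2=\Delta/2$, gives a scheme of value $\Delta/4$.

**Part 2.** In a scheme of rate $R$, replace each $P_s$ by $(1-\delta)P_s+\delta\tilde P_s$, and divide the weights by $1+2m\delta/\Delta$. By convexity and (10), the result is a scheme of rate $(1-\delta)R$. Its value tends to the original value as $\delta\to0$.

**Part 3.** Let $R>I_\mu$, and let $(X,V)$ be the pair that defines $I_\mu$. Draw $V$, and then draw $X_1,\dots,X_s$ independently from the law of $X$ given $V$. By convexity, $D(P_s^X\|\mu^{\otimes s})\le sI_\mu$, which is at most $(s-1)R$ for large $s$. Taking $\theta_s=1$ gives value $1-1/s$, so $q_\mu(R)=1$.

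Now let $R<I_\mu$, and take a scheme of value $\omega$. Add a weight $\theta_1=1-\sum_{s\ge2}\theta_s$ and a law $P_1$, with $X_1\sim\mu$, that makes (b) an equality. Under each $P_s$, superadditivity conditional on $V$ gives
$$sI(X_1;V)\le D(P_s^X\|\mu^{\otimes s})+I(X_1,\dots,X_s;V)\le(s-1)R+\log2.$$
The channels from $X_1$ to $V$, mixed with weights $\theta_s$, form the channel $x\mapsto\mathrm{Bernoulli}(x)$. Mutual information is convex in the channel, so $I_\mu\le\omega R+(1-\omega)\log2$. Hence $1-\omega\ge(I_\mu-R)/(\log2-R)>0$, uniformly over schemes. ∎

### A.4 Proof of Theorem 4.4

We prove this theorem first because it is used for Theorem 4.3. Here $\kappa=a+b$.

For independent $X,X'\sim\mu$, let $H(t)=\mathbb P(1-|X-X'|\le t)$. Then $F(t/2)G(t/2)\le H(t)\le2F(t)G(t)$, so $H(t)=\Theta(t^\kappa)$. Since $\mathbb P(d_{1,2}>t)=(1-H(t))^n$, we obtain
$$\mathbb E\,d_{1,2}=\Theta(n^{-1/\kappa}),\qquad\mathbb E\big[d_{1,2}\mathbf 1[d_{1,2}>Mn^{-1/\kappa}]\big]\le\rho(M)\,\mathbb E\,d_{1,2},\tag{11}$$
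where $\rho$ does not depend on $n$ and $\rho(M)\to0$ as $M\to\infty$.

**Upper bound.** The Bayes error of any $p\in\mathcal P(A)$ is at most $\sum_{j<j'}\sum_v\min\{p(v,j),p(v,j')\}$. The total variation distance between the attribute laws of classes $j$ and $j'$ is at least $\max_i|A_{j,i}-A_{j',i}|$. So each inner sum is at most $d_{j,j'}/k$, and $Q_{k,n}\le\frac{k-1}2\mathbb E\,d_{1,2}$.

**Lower bound.** Fix $M$ and let $t=Mn^{-1/\kappa}$, so that $kt\to0$. Give the pair $\{j,j'\}$ mass $w=d_{j,j'}\mathbf 1[d_{j,j'}\le t]$.

In column $i$, let $y_1$ be the smaller of the pair's two entries, and let $y_0$ be one minus the larger. Then $w\le y_0+y_1$. Split $w=w_0+w_1$ by choosing $z$ with $y_z\ge y_{1-z}$ and setting $w_z=\min(w,y_z)$. For both values of $z$, this ensures
$$w_z\le\min(y_z,t),\qquad w_z>0\ \Longrightarrow\ y_{1-z}\le\max(y_z,t).\tag{12}$$
Let $\nu_{\{j,j'\}}$ be the product measure of mass $w$ that gives mass $w_z$ to $\{v_i=z\}$ in each column.

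We bound the overloads with $z=1$. The case $z=0$ is symmetric. Every load is at most $kt$, which is eventually below $1/2$, so we may condition on $A_{j,i}=x<1/2$. Put $u=\max(x,t)$ and $r=\lfloor u/t\rfloor\ge1$. Let $B\sim\mathrm{Bin}(k-1,G(u))$ count the classes $j'\ne j$ with $A_{j',i}\ge1-u$.

By (12), only these classes contribute to $\ell_{j,i,1}$, and each contributes at most $\min(x,t)$. Thus $\ell_{j,i,1}\le tB$, and an overload requires $B\ge r+1$. Using $u\le2rt$, $b\ge1$, and $r!\ge(r/e)^r$,
$$\mathbb E\big[B\,\mathbf 1[B\ge r+1]\big]\le(r+1)\,\mathbb E\binom B{r+1}\le\frac{(kG(u))^{r+1}}{r!}\le Ck(rt)^b(Ckt)^r.$$
A given value of $r$ occurs with probability at most $C(rt)^a$. The expected penalty in (1), divided by $k$, is therefore at most
$$Cn\,kt\,t^\kappa\sum_{r\ge1}r^\kappa(Ckt)^r=O\big(M^\kappa(kt)^2\big)=o(kn^{-1/\kappa}).$$
By (1) and (11), $Q_{k,n}\ge(1-\rho(M)-o(1))\frac{k-1}2\mathbb E\,d_{1,2}$. Let $M\to\infty$. ∎

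### A.5 Proofs of Theorem 4.3 and Corollary 4.5

**Existence of the plateau.** Suppose $ab<1$. Choose $\gamma\in(b,1/a)$, put $u=t^\gamma$, and let $t\to0$. Both ratios in the definition of $\Delta_\mu$ vanish, so $\Delta_\mu=0$.

Suppose $ab\ge1$, with $F(u)\le Cu^a$ and $G(t)\le Ct^b$. If both ratios were below $1/C$, we would have $u<t^b<u^{ab}\le u$, a contradiction. So $\Delta_\mu\ge1/C$. Theorem 4.2 gives both claims about $q_\mu(0)$.

From now on, $ab\ge1$. By complementing all attributes if necessary, assume $a\le b$. Set
$$\gamma=\max(1,1/a),\qquad\beta=b/\gamma,\qquad\alpha=a\gamma.$$
Then $\alpha,\beta\ge1$ and $\kappa=a+\beta\le b+\alpha$.

**The range $n\ll k^\kappa$.** We claim that every scheme of rate $0$ can be modified, with arbitrarily small loss in value, so that
$$\lambda_1(x)=O(x^\beta),\qquad\lambda_0(x)=O\big((1-x)^\alpha\big).\tag{13}$$
If $ab=1$, then $\alpha=\beta=1$, and (b) already gives (13). Otherwise $\beta>1$.

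Fix $\delta\in(0,1)$. We will choose a small $\sigma>0$ and then a small $\eta\in(0,\sigma)$. Call $x$ *low* if $x\le\eta$, and *high* if $\sigma(1-x)^\gamma\le\eta$. For small enough $\eta$, high points satisfy $(1+\delta)x\ge1$ and low points satisfy $(1+\delta)(1-x)\ge1$. In particular, no point is both.

Keep $\phi_s$ on tuples with no low or high entry. On all other tuples, use the new rule
$$V=1\iff\sigma\big(1-\max_lX_l\big)^\gamma<\min_lX_l.$$
On these tuples, the smaller side of the comparison is at most $\eta$. Condition on $X_1=x$.

- Suppose $x$ is not low. If the new rule is used and gives $V=0$, then the minimum entry is low, so it is not $X_1$. It is also at most $\sigma(1-x)^\gamma$. This event has probability at most $Cm\sigma^a(1-x)^\alpha$, which is at most $\delta(1-x)$ for small $\sigma$.
- Suppose $x$ is not high. If the new rule is used and gives $V=1$, then the maximum entry $X_l$ is high, so $l\ne1$. It also satisfies $\sigma(1-X_l)^\gamma\le\min(x,\eta)$. This event has probability at most $Cm\sigma^{-\beta}\min(x,\eta)^\beta$, which is at most $\delta x$ for small $\eta$, because $\beta>1$.

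In these two bounds, $C$ depends only on $\mu$. In the excluded cases, $(1+\delta)x^{(z)}\ge1$. Hence the modified laws satisfy $\lambda_z(x)\le(1+\delta)x^{(z)}$, and dividing the weights by $1+\delta$ restores (b).

When $x$ is low, only the new rule is used, so the second bound gives $\lambda_1(x)=O(x^\beta)$. For other $x$ this estimate is trivial, since $x>\eta$. Likewise, the first bound gives the estimate for $\lambda_0$ at high points, and it is trivial elsewhere. This proves the claim.

For a scheme satisfying (13), splitting $[0,1]$ into intervals of length $1/k$ gives
$$\int\lambda_1(x)e^{-ckx}\,d\mu(x)\le C\sum_{r\ge1}(r/k)^{a+\beta}e^{-c(r-1)}=O(k^{-a-\beta}).$$
The integral for $z=0$ is likewise $O(k^{-b-\alpha})$. So the subtracted term in (4) is $O(n/k^\kappa)$, and
$$\liminf Q_{k,n}\ge q_\mu(0)\qquad\text{whenever }n\ll k^\kappa.\tag{14}$$
For $n\gg\log k$, Theorem 4.1 supplies the matching upper bound.

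**The range $n\gg k^\kappa$.** If $a\ge1$, apply Theorem 4.4. Otherwise $a<1<b$ and $\kappa=a(1+b)$, and we adapt the elimination decoder of group testing.

Fix $M$ and let $r=\lceil Mk^a\rceil$. Let $T_j$ index the $r$ largest entries of row $j$. Output $j$ if it is the only class for which all attributes in $T_j$ are present, and output any class if there is no such $j$. Under every $p\in\mathcal P(A)$, the error given class $j$ is at most
$$\sum_{i\in T_j}(1-A_{j,i})+\sum_{j'\ne j}\min_{i\in T_{j'}}A_{j,i}.$$

The $r$-th smallest of $n$ independent uniform variables has mean $r/(n+1)$. By the quantile transform, the bound $G(t)\ge ct^b$, and Jensen's inequality, the first sum has expectation $O(r(r/n)^{1/b})$. This tends to zero because $r^{1+b}\ll n$.

For $j'\ne j$, the set $T_{j'}$ is independent of row $j$. So each minimum has expectation at most $\int_0^\infty e^{-cru^a}\,du=O(r^{-1/a})$. Hence $\limsup Q_{k,n}\le CM^{-1/a}$, with $C$ independent of $M$. Let $M\to\infty$. ∎

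**Proof of Corollary 4.5.** Let $\varepsilon>q_\mu(0)$. Since $p(v,j)\le1/k$, we have $1-Q(A)\le2^n/k$, and so $n^*=\Omega(\log k)$. If $n^*$ were not $O(\log k)$, there would be a sequence with $n\gg\log k$ and $Q_{k,n}>\varepsilon$. This contradicts Theorem 4.1.

Let $\varepsilon<q_\mu(0)$, which forces $ab\ge1$. By (14), no subsequence has $n^*\ll k^\kappa$. If $n^*$ were not $O(k^\kappa)$, there would be a sequence with $n\gg k^\kappa$ and $Q_{k,n}>\varepsilon$. This contradicts Theorem 4.3. ∎

### A.6 Proofs for Section 5

**Proof of Theorem 5.1.** Take $\theta_2=1$, independent uniform $X_1,X_2$, and $V=\mathbf 1[X_1+X_2>1]$. This is a scheme of rate $0$, so $q_\mu(0)\ge1/2$.

For the classifier, let $\Sigma_s$ be a sum of $s$ independent variables uniform on $[-1,1]$. For one such variable $Z$ and any real $y$, integration gives $\mathbb E|y+Z|-|y|=\frac12(1-|y|)_+^2$. For $s\ge1$, the density of $\Sigma_s$ is at most $1/2$, so
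$$\mathbb E|\Sigma_{s+1}|-\mathbb E|\Sigma_s|\le\frac14\int_{-1}^1(1-|y|)^2\,dy=\frac16.$$
Since $\mathbb E|\Sigma_1|=1/2$, it follows that
$$3\,\mathbb E|\Sigma_s|\le1+s/2.\tag{15}$$

Put $Z_{j,i}=2A_{j,i}-1$ and $\delta=6\sqrt{(\log k)/n}$. For $|S|=s$, let $H_S=\frac1n\sum_i\big|\sum_{j\in S}Z_{j,i}\big|$. Changing one of its $sn$ variables changes $H_S$ by at most $2/n$, so
$$\mathbb P\big(H_S>\mathbb E|\Sigma_s|+s\delta/3\big)\le e^{-sn\delta^2/18}=k^{-2s}.$$
The union of these events over nonempty $S$ has probability at most $(1+k^{-2})^k-1\le2/k$. Outside this union, (15) gives, for all $S$ and $v$,
$$\sum_{j\in S}g_j(v)\le3H_S-s/2-s\delta\le1.$$
Taking $S=\{j:g_j(v)>0\}$ shows that $\sum_j(g_j(v))_+\le1$.

Under every $p\in\mathcal P(A)$, the mean of $2v_i-1$ given class $j$ is $Z_{j,i}$. The accuracy of the classifier is therefore at least
$$\frac3{kn}\sum_{j,i}Z_{j,i}^2-\frac12-\delta.$$
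The first term has mean $1$. It is below $1-\delta$ with probability at most $e^{-2kn\delta^2/9}\le1/k$. So with probability at least $1-3/k$, the error is at most $\frac12+2\delta$.

Applying Theorem 4.1 with $n=\lceil\sqrt k\rceil$ now gives $q_\mu(0)\le1/2$. ∎

**Proof of Proposition 5.2.** Write $B_l=\mathbf 1[X_l>1/2]$. Take $\theta_3=4\eta$, independent $X_1,X_2,X_3$, and let $V$ be the majority of $B_1,B_2,B_3$. Then $\mathbb P(V\ne B_1\mid X_1)=1/4$. The constraints in (b) read $\eta\le\eta$ and $3\eta\le1-\eta$, and both hold. This scheme has value $8\eta/3$.

Conversely, in any scheme of rate $0$, condition (b) gives $\sum_s\theta_sP_s(V\ne B_1)\le\eta$. Let $N=\sum_lB_l\sim\mathrm{Bin}(s,1/2)$. By symmetry,
$$sP_s(V\ne B_1)\ge\mathbb E\min(N,s-N)=\tfrac12\big(s-\mathbb E|2N-s|\big).$$
We have $\mathbb E|2N-s|\le(s+3)/4$. Indeed, for $s=2,\dots,8$ the left side equals $1,\frac32,\frac32,\frac{15}8,\frac{15}8,\frac{35}{16},\frac{35}{16}$, and for $s\ge9$ it is at most $\sqrt s\le(s+3)/4$. Hence $P_s(V\ne B_1)\ge\frac38(1-1/s)$, and the value is at most $8\eta/3$. ∎
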